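\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bk}{\mathbf k}
\newcommand{\one}{\mathbf 1}

\title{On the Shapes of Graph Quotient Sets\\ and the Optimal Number of Energy Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent size-transfer guarantees for neural combinatorial optimization
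summarize a bounded-degree graph by its $q$-quotient set, or by finitely many
ground-state energies. We determine how small these summaries can be. We first
prove a universality theorem: inside one fixed, full-dimensional window, every
$1$-Lipschitz surface bounds a limiting quotient set of graphs of maximum
degree three. Put $d=q(q+3)/2-3$. For every $q\geq2$ and every degree bound
$D\geq3$, describing a quotient set to accuracy $\rho$ takes
$\Theta(\rho^{-d})$ bits, whereas its convex hull, or a hyperfinite limit,
takes $\Theta(\rho^{-d/2})$. The minimax rates for learning Lipschitz functions
of the set and of the hull from $m$ graphs are therefore $(\log m)^{-1/d}$ and
$(\log m)^{-2/d}$. We also answer the question of Le and Weber on the optimal
number of probes. Their finite-probe certificate needs $\Theta(\rho^{-d})$
energies, already on subcubic graphs of bounded pathwidth. With adaptive probes
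and unrestricted post-processing, the optimal number is $\Theta(\rho^{-d/2})$.
\end{abstract}

\section{Introduction}

A learned solver for graph optimization is useful on large instances only if
the information it extracts remains meaningful as the graph grows. For
objectives that are scored on vertices and edges, \citet{le2026} identify this
information with the \emph{quotient set} $\cS_q(G)$, which lists the state
frequencies and edge statistics of all $q$-state assignments. Ground-state
energies, also called probes, determine its convex hull, and on hyperfinite
sequences the hull approaches the set. Their learning guarantees rest on two
finite objects that do not grow with the test graph. One is a training set
that covers all quotient sets, and the other is a bank of probes that controls
all energies.

This paper asks how far these objects can be reduced. Le and Weber bound their
sizes by covering all compact subsets of the ambient space and the whole unit
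ball of probes, and they leave the optimal number of probes open
\citep[Appendix~B]{le2026}. Such estimates ignore that the sets come from
graphs. A graph of degree three has no tunable weights, and its quotient set is
strongly constrained, since any assignment can be randomly recolored. The
realizable sets might therefore form a much smaller family, admitting few
probes and polynomial sample complexity.

We show that they do not. Near one point of quotient space, subcubic graphs
realize every shape allowed by a cone condition. Conversely, recoloring lowers
the entropy exponent of all quotient sets by one, relative to arbitrary sets of
the same dimension. The two bounds meet. Table~\ref{tab:rates} lists the
resulting orders.

\begin{table}[ht]
\caption{Optimal sizes at accuracy $\rho$, for fixed $q\geq2$ and $D\geq3$.
Here $d=q(q+3)/2-3$, so $d=2$ for two states and $d=6$ for three. The middle
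column follows from Theorem~26 and the probe net in Appendix~C.9 of
\citet{le2026}.}
\label{tab:rates}
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Quantity & Previous bound & This paper\\
\midrule
Log covering number of quotient sets & $O(\rho^{-q^2-q})$ & $\Theta(\rho^{-d})$\\
Same, for hulls or hyperfinite limits & $O(\rho^{-q^2-q})$ & $\Theta(\rho^{-d/2})$\\
Probes in a fixed certifying bank & $O(\rho^{-d-3})$ & $\Theta(\rho^{-d})$\\
Adaptive probes, arbitrary post-processing & $O(\rho^{-d-3})$ & $\Theta(\rho^{-d/2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
All lower bounds use simple, unweighted graphs of maximum degree three.
\begin{enumerate}
\item \textbf{Universality.} Every finite rational configuration in a fixed
window is realized exactly, up to a fixed cone (Theorem~\ref{thm:universal}).
Limits realize arbitrary Lipschitz boundaries and concave energy profiles
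(Corollary~\ref{cor:limits}).
\item \textbf{Training sets and learning rates.} We determine the metric
entropy of quotient sets and of their hulls up to constant factors
(Theorem~\ref{thm:entropy}), and with it the minimax rates
(Corollary~\ref{cor:learning}).
\item \textbf{The number of probes.} We prove matching upper and lower bounds
for certifying banks and for adaptive schemes
(Theorems~\ref{thm:bank} and~\ref{thm:adaptive}).
\end{enumerate}

\subsection{Related work}

\textbf{Graph limits and generalization.}
Convergence of quotient sets at bounded degree is the partition convergence of
\citet{bollobas2011} and \citet{borgs2017}. Upper bounds on covering numbers
drive many generalization results for graph networks
\citep{levie2023,vasileiou2024,levin2025}. \citet{tahmasebi2026} prove
logarithmic minimax rates for size generalization in a different model, with
continuous attributes and spectral source conditions. We know of no earlier
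lower bound on the entropy exponent of quotient sets or on the number of probes.

\textbf{Realization theorems.}
Universality is known for local marginal polytopes \citep{prusa2013}, for spin
models with tunable couplings \citep{cuevas2016}, and for rotation sets
\citep{kucherenko2014}. There the ambient dimension, the couplings, or the
potential vary with the target. \citet{elizalde2007} fix the number of
parameters and count the inference functions of one model. Entropy bounds need
a further property: after division by the number of vertices, the realized
shape must not shrink as it becomes more complicated.

\textbf{Locally testable encodings.}
We obtain that property from standard PCP ideas. These are the long code
\citep{bellare1998}, self-correction \citep{blum1993}, and the not-all-equal
test \citep{kalai2002,friedgut2002}, combined as in proofs of proximity
\citep[Chapter~7]{odonnell2014}. Our degree reduction adapts expander
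replacement \citep{papadimitriou1991} and the wheel amplifiers of
\citet{berman1999}. What we add is exact control of all $d+1$ free quotient
coordinates with one homogeneous interaction.

\textbf{Approximation of convex sets.}
The exponent $d/2$ for the class of all convex bodies in $\R^{d+1}$ is
classical \citep{dudley1974,bronshtein1976}, and recovery of convex functions
from samples is studied by \citet{bonito2026}. Our adaptive upper bound is a
variant of the sandwich and greedy schemes of \citet{rote1992} and
\citet{kamenev1992}. Lower bounds for arbitrary convex functions do not pass
directly to graphs. The hard functions must be realized, and even then a probe
far from the controlled region could reveal which one was used.

\section{Quotient sets and energy probes}

We use the notation of \citet{le2026}. Fix $q\geq2$ and $D\geq3$. Graphs are
finite, simple, nonempty, and of maximum degree at most $D$. A \emph{subcubic}
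graph has maximum degree at most three. Implied constants depend only on $q$
and $D$, and asymptotics in $\rho$ refer to $\rho\downarrow0$.

\begin{definition}[Quotient set]
Let $G$ have $n$ vertices and let $c:V(G)\to[q]$. The quotient $G/c=(p,W)$ is
defined by letting $np_i$ count the vertices in state $i$ and $nW_{ij}$ count
the ordered adjacent pairs in states $(i,j)$. Put
$\cS_q(G):=\{G/c\mid c:V(G)\to[q]\}$ and $\cC_q(G):=\operatorname{conv}\cS_q(G)$.
\end{definition}

We use the entrywise norm $\|(p,W)\|:=\|p\|_1+\|W\|_1$ and its Hausdorff
distance $\dH$. Two quotients of one graph differ by an element of
\[
 L:=\Bigl\{(p,W):W=W^\top,\ \textstyle\sum_ip_i=0,\ \sum_{i,j}W_{ij}=0\Bigr\},
 \qquad \dim L=d+1,\quad d:=\tfrac{q(q+3)}2-3.
\]
A \emph{probe} is a pair $\theta=(a,B)$ with $a\in\R^q$ and $B$ a symmetric
$q\times q$ matrix. Write
\[
 \ell_\theta(p,W):=\langle a,p\rangle+\tfrac12\langle B,W\rangle,\qquad
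 \|\theta\|_*:=\max\{\|a\|_\infty,\tfrac12\|B\|_{\max}\},\qquad
 \gamma_\theta(G):=\min_{\cS_q(G)}\ell_\theta .
\]
Then $|\ell_\theta(z)|\leq\|\theta\|_*\|z\|$, and every linear functional on
$L$ is the restriction of some $\ell_\theta$. By duality of support functions,
\[
 \eta_q(G,G'):=\sup_{\|\theta\|_*\leq1}|\gamma_\theta(G)-\gamma_\theta(G')|
 =\dH(\cC_q(G),\cC_q(G')).
\]
The unnormalized energy $\mathsf E_\theta(G):=|V(G)|\gamma_\theta(G)$ is
additive over disjoint unions.

\section{The shapes of quotient sets}
\label{sec:shapes}

To bound the size of a representation from below, we need many graphs whose
quotient sets are known precisely. Write points of $\R^{d+1}$ as $(u,h)$ with
$u\in\R^d$, and let
\[
 \Gamma:=\{(u,h):h\geq\|u\|_1\}.
\]

\begin{theorem}[Universality at a fixed scale]
\label{thm:universal}
There are a rational point $z_*$ and a rational linear isomorphism
$T:\R^{d+1}\to L$, depending only on $q$, with the following property. For
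every nonempty finite set $A\subset([-1,1]\cap\mathbb Q)^{d+1}$, some subcubic
graph $G_A$ satisfies
\begin{equation}
 z_*+TA\ \subseteq\ \cS_q(G_A)\ \subseteq\ z_*+T(A+\Gamma).
 \label{eq:universal}
\end{equation}
\end{theorem}

The second inclusion constrains every assignment of $G_A$, and the window
$z_*+T[-1,1]^{d+1}$ does not depend on $A$. The graph stores the choice of a
point of $A$ in a locally testable code. Valid codewords have the prescribed
quotients, and any other assignment pays in the $h$-direction in proportion to
its distance from a valid one. The proof is in Appendix~\ref{app:universal}.

Fix an affine family of probes $\theta_x$, $x\in[-1,1]^d$, with
$\ell_{\theta_x}(T(u,h))=h+\langle x,u\rangle$. Their norms are $O(1)$. These
functionals are nonnegative on $T\Gamma$, so \eqref{eq:universal} gives
\begin{equation}
 \gamma_{\theta_x}(G_A)=\ell_{\theta_x}(z_*)
 +\min_{(u,h)\in A}\bigl(h+\langle x,u\rangle\bigr).
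 \label{eq:profile}
\end{equation}

\begin{corollary}[Limit shapes and energy profiles]
\label{cor:limits}
Let $f:[-1,1]^d\to\R$.
\begin{enumerate}
\item[(i)] If $|f|\leq1$ and $f$ is $1$-Lipschitz for $\|\cdot\|_1$, then some
Hausdorff limit $S$ of quotient sets of subcubic graphs satisfies, for all
$(u,h)\in[-1,1]^{d+1}$,
\[
 z_*+T(u,h)\in S\iff h\geq f(u).
\]
\item[(ii)] If $|f|\leq\frac12$ and $f$ is concave and $\frac12$-Lipschitz for
$\|\cdot\|_\infty$, then some subcubic graphs $G_n$ satisfy
$\gamma_{\theta_x}(G_n)\to\ell_{\theta_x}(z_*)+f(x)$ uniformly in $x$.
\end{enumerate}
\end{corollary}

Up to positive scaling and constant shifts of $a$ and $B$, the probes
$\theta_x$ fill a region with nonempty interior. In that region, limiting
zero-temperature phase diagrams have no regularity beyond concavity.

\section{Covering numbers and learning across graph sizes}
\label{sec:entropy}

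Let $\mathsf N_{\cS}(\rho)$ be the least size of a set $\mathcal B$ of graphs
such that every graph $G$ has $\dH(\cS_q(G),\cS_q(H))\leq\rho$ for some
$H\in\mathcal B$. For one state size, this is the smallest training set that
meets the covering hypothesis of \citet[Corollary~14]{le2026}. Define
$\mathsf N_{\cC}(\rho)$ in the same way with hulls.

\begin{theorem}[Metric entropy]
\label{thm:entropy}
For all $q\geq2$ and $D\geq3$,
\[
 \log\mathsf N_{\cS}(\rho)=\Theta(\rho^{-d}),\qquad
 \log\mathsf N_{\cC}(\rho)=\Theta(\rho^{-d/2}).
\]
The second order also holds for the family of all limits of $\cS_q(G_n)$ along
growing hyperfinite sequences.
\end{theorem}

Thus a constant gap between set and hull is not confined to a few expander
examples. The hull retains only about the square root of the number of bits
needed to describe the set.

Arbitrary subsets of a $(d+1)$-dimensional box have entropy of order
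$\rho^{-d-1}$. To gain a power of $\rho$ without losing a logarithm, we cover
quotient space by two-dimensional sheets on which recoloring acts monotonically.
On each sheet a quotient set is close to a staircase. See
Appendix~\ref{app:entropy}.

\textbf{Statistical consequences.}
Let $\mathcal F$ be the class of $[0,1]$-valued graph parameters that are
$1$-Lipschitz functions of $\cS_q(G)$. For $m$ independent graphs with law
$\mu$ and empirical law $\mu_m$, put
\[
 \mathrm{Gap}_m:=\sup_{\mu,y}\E\sup_{f\in\mathcal F}
 \Bigl|\int|f-y|\,d(\mu-\mu_m)\Bigr|,\qquad
 \mathrm{Risk}_m:=\inf_{\hat f}\sup_{\mu,\,y\in\mathcal F}\E\int|\hat f-y|\,d\mu .
\]
In the first expression $y$ is any $[0,1]$-valued label. In the second,
$\hat f$ is any estimator based on the labeled sample.

\begin{corollary}[Optimal learning rates]
\label{cor:learning}
Both $\mathrm{Gap}_m$ and $\mathrm{Risk}_m$ are $\Theta((\log m)^{-1/d})$. With
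$\cC_q$ in place of $\cS_q$, both are $\Theta((\log m)^{-2/d})$.
\end{corollary}

The logarithmic decay in \citet[Theorem~26]{le2026} is therefore unavoidable.
Its exponent $1/(q^2+q)$ improves to $1/d$ and no further.

\section{The optimal number of energy probes}
\label{sec:probes}

The finite form of the transfer theorem of Le and Weber uses the following
inequality.

\begin{definition}[Certifying bank]
A finite set $\mathcal N$ of probes with $\|\theta\|_*\leq1$ is
\emph{$\rho$-certifying} if all graphs $G,G'$ satisfy
\begin{equation}
 \eta_q(G,G')\leq\max_{\theta\in\mathcal N}
 |\gamma_\theta(G)-\gamma_\theta(G')|+\rho .
 \label{eq:certificate}
\end{equation}
\end{definition}

\begin{theorem}[Fixed banks]
\label{thm:bank}
The smallest $\rho$-certifying bank has $\Theta(\rho^{-d})$ probes. The lower
bound holds even if the bank may use any number of states and
\eqref{eq:certificate} is required only for subcubic graphs whose pathwidth is
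at most a constant depending on $q$.
\end{theorem}

The lower bound thus applies within the bounded-treewidth setting of the
message-passing encoder of \citet[Theorem~15]{le2026}. It uses chains with two
competing phases. Moving edges one at a time drives a chain through its phase
transition, and one probe sees the energy rise and then fall at the largest
rate possible for any unit probe. No probe can do this at two different
transition points (Appendix~\ref{app:bank}).

We next remove the restrictions on how probes are chosen and used.

\begin{definition}[Adaptive scheme]
An \emph{adaptive scheme} is a deterministic procedure that is told $|V(G)|$,
chooses $q$-state probes one after another, and receives their exact energies.
It has \emph{accuracy $\rho$} if it always outputs a set within Hausdorff
distance $\rho$ of $\cC_q(G)$. No continuity or efficiency is required.
\end{definition}

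\begin{theorem}[Adaptive probes]
\label{thm:adaptive}
The least worst-case number of probes used by an adaptive scheme of accuracy
$\rho$ is $\Theta(\rho^{-d/2})$.
\end{theorem}

For the lower bound, Theorem~\ref{thm:universal} supplies
$\Omega(\rho^{-d/2})$ energies that can be switched independently. We reweight
a disjoint union of these graphs so that every answer stays exactly the same,
including answers to probes outside the controlled region
(Appendix~\ref{app:adaptive}).

\section{Discussion}

Quotient sets of subcubic graphs already attain the entropy exponent of all
bounded-degree graphs, and their hulls attain that of all convex bodies. This
fixes the dependence on accuracy of training sets, Lipschitz generalization
bounds, and probe counts. We have not optimized the constants, which deteriorate
with $q$.

Two questions are not settled here. First, the lower bounds in
Theorems~\ref{thm:entropy} and~\ref{thm:adaptive} use components that grow as
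$\rho$ decreases, with no uniform decomposition. They do not give the exponents
of one fixed class such as trees or planar graphs. Second,
Theorem~\ref{thm:bank} concerns the certificate \eqref{eq:certificate}, with
coefficient one in front of the maximum. For a fixed bank followed by arbitrary
post-processing, our theorems place the optimal size between the orders
$\rho^{-d/2}$ and $\rho^{-d}$.

\appendix

\section{From weighted templates to subcubic graphs}
\label{app:templates}

Both of our constructions are designed as weighted constraint systems and then
converted into graphs. This appendix gives the conversion and the gadgets.

Let $e_i$ be the standard basis of $\R^q$, and put $\bv_i:=(e_i,0)$ and
$\be_{ij}:=(0,e_ie_j^\top+e_je_i^\top)$. The \emph{count vector} of an
assignment is
\[
 \nu(c):=|V(G)|\cdot G/c=\sum_{v\in V(G)}\bv_{c(v)}+\sum_{vv'\in E(G)}\be_{c(v)c(v')}.
\]
We have $\ell_\theta(\bv_i)=a_i$ and $\ell_\theta(\be_{ij})=B_{ij}$. In a
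subcubic graph, changing one state moves $\nu(c)$ by at most $2+3\cdot4=14$.

Define an involution of $[q]$ by $\bar1=2$, $\bar2=1$, and $\bar i=i$ for
$i\geq3$. The \emph{base probe} $\theta^0$ has $a=0$ and
$B_{ij}=[j\neq\bar i]$, where brackets around a statement denote its indicator.
We call the value of $\ell_{\theta^0}$ the \emph{cost}. Robustness is expressed
by the convex cones $\cK(\theta,C):=\{z\in L:\|z\|\leq C\ell_\theta(z)\}$,
which satisfy
\begin{equation}
 \cK(\theta,C)\subseteq\cK(\theta',2C)
 \quad\text{whenever }\|\theta'-\theta\|_*\leq1/(2C).
 \label{eq:cone}
\end{equation}

\subsection{Rigid blocks}

There is $\beta_0>0$ such that every even order at least four admits a simple
cubic graph with $|\partial S|\geq\beta_0|S|$ for all sets $S$ of at most half
the vertices. For large orders this is due to \citet{bollobas1988}, and for the
finitely many others any connected cubic graph will do. Put
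$\beta:=[(2q+11)(1+4/\beta_0)]^{-1}$ and fix an even integer $R\geq4/\beta$.

A \emph{block} of type $k\in[q]\setminus\{2\}$ and integer capacity $\mu\geq1$
is built as follows.
\begin{enumerate}
\item Take a cycle made of $R\mu$ consecutive arcs of $2k+10$ vertices each.
Call its vertices even and odd alternately.
\item Identify the arcs with the vertices of a cubic expander as above. For
each expander edge, add a chord from an even vertex of one of its arcs to an
odd vertex of the other.
\item Attach a leaf, regarded as even, to one odd vertex of each arc.
\item In every $(R/2)$-th arc mark one vertex as a \emph{port}, alternating
between even and odd. This gives $\mu$ ports of each parity.
\end{enumerate}
In steps 2--4 we use distinct vertices and avoid the ends of arcs. This is
possible because each arc has at least five inner vertices of each parity. The
block is simple, bipartite, and subcubic. Its ports have degree two and are
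pairwise nonadjacent.

Under an assignment $c$, the \emph{phase} of a vertex $v$ is $c(v)$ if $v$ is
even and $\overline{c(v)}$ if $v$ is odd. An edge of the block costs one if its
ends have different phases, and zero otherwise. A block entirely in phase $i$
has count vector $\mu\bb_k(i)$, where
\begin{equation}
 \bb_k(i):=R\bigl[(k+6)\bv_i+(k+5)\bv_{\bar i}+(2k+\tfrac{25}2)\be_{i\bar i}\bigr].
 \label{eq:block}
\end{equation}

\begin{lemma}[Rigidity]
\label{lem:block}
If an assignment of a block has cost $b$, then there is a phase shared by all
but at most $2b/\beta$ vertices and all but at most $3b/4$ ports.
\end{lemma}

\begin{proof}
Let $S$ contain at most half the vertices. Call an arc together with its leaf a
cluster. Clusters are connected and of equal size, so at most $|\partial S|$ of
them are split by $S$, and at most half lie inside $S$. Suppose $t$ lie inside
$S$. At least $\beta_0t$ chords leave these clusters, and each is in
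$\partial S$ or ends in a split cluster. Hence $\beta_0t\leq4|\partial S|$ and
\[
 |S|\leq(2q+11)(t+|\partial S|)\leq|\partial S|/\beta .
\]

From each port, follow the cycle for $R$ edges in both directions. Consecutive
ports have at least $12(R/2-1)\geq2R$ vertices between them, so the paths of
different ports are disjoint. For a port in $S$, either both paths contain an
edge of $\partial S$, or one path lies in $S$. The number of ports in $S$ is
therefore at most $|\partial S|/2+|S|/R\leq\frac34|\partial S|$.

If some phase occupies at least half the block, apply these bounds to its
complement, whose boundary has at most $b$ edges. Otherwise, summing the
expansion bound over the phases gives $2b\geq\beta|V|$, where $V$ is the vertex
set of the block. Since $\beta|V|\geq12\beta R\mu\geq48\mu$, both claims then
hold for any phase.
\end{proof}

\subsection{Compiling a template}

A \emph{template} has finitely many nodes $v$ with positive rational masses
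$\mu_v$, and finitely many \emph{links} with positive rational weights. Each
end of a link is a \emph{literal}: a node $v$, a negated node $\bar v$, or a
constant in $[q]$. At most one end is constant. Parallel links, and links with
both ends at one node, are allowed. The \emph{load} of a node is the total
weight of the link ends at it, and it must not exceed the mass.

A \emph{state} $\sigma$ gives each node a value in $[q]$. It extends to
literals by $\sigma(\bar v)=\overline{\sigma(v)}$ and $\sigma(i)=i$. Its vector is
\[
 \nu(\sigma):=\sum_v\mu_v\bb_1(\sigma(v))
 +\sum_{\text{links }\lambda\lambda'}w_{\lambda\lambda'}\,
 \be_{\sigma(\lambda)\sigma(\lambda')}.
\]

\begin{lemma}[Compilation]
\label{lem:compile}
For all $\varepsilon_0,\Lambda>0$ there are a rational probe $\theta_*$, a
rational vector $\mathbf a$, and a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\theta_*-\theta^0\|_*\leq\varepsilon_0$. The matrix of $\theta_*$
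has $B_{12}=B_{21}=0$ and $B_{11}>1$, and all its other entries lie strictly
between these values.
\item[(ii)] Suppose that the links of a template with a constant end are
divided into $J$ groups, each of total weight at most $\Lambda$. Let $N$ be a
common denominator of all masses and weights. Then some subcubic graph $G$
satisfies
\[
 \Sigma\subseteq|V(G)|\,\cS_q(G)\subseteq\Sigma+\cK(\theta_*,C),
 \qquad \Sigma:=\{N(J\mathbf a+\nu(\sigma)):\sigma\text{ a state}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We perturb $\theta^0$ so that a block of type $k$ prefers phase $k$, and we use
large blocks to supply the constants.

\emph{The probe.} Let $\theta^1$ have $a_1=-1$, $a_2=1$, $B_{11}=1$, and
\[
 B_{ii}=\tfrac23\bigl((i-1)(i+12)-1\bigr)>0,\qquad a_i=1-i-B_{ii}\qquad(i\geq3),
\]
with all other entries zero. By \eqref{eq:block},
\[
 \ell_{\theta^1}(\bb_k(i))/R=(i-k)^2-(1-k)^2-1\quad(i\neq2),
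 \qquad \ell_{\theta^1}(\bb_k(2))/R=1 .
\]
For $k\neq2$ the minimum over $i$ is attained at $i=k$, with margin at least
one. Put $C_0:=112/\beta$ and $\theta_*:=\theta^0+\varepsilon\theta^1$. Choose
the rational number $\varepsilon\in(0,1)$ so small that (i) holds and
$\|\theta_*-\theta^0\|_*\leq1/(2C_0)$. Fix an integer
$\mu_0\geq(2\Lambda+1)/\varepsilon$ and put
$\mathbf a:=\mu_0\sum_{k\neq2}\bb_k(k)$.

\emph{The graph.} Replace each node $v$ by a block of type $1$ and capacity
$N\mu_v$. Its even ports represent $v$ and its odd ports represent $\bar v$.
For each group and each $k\neq2$, add an \emph{anchor} block of type $k$ and
capacity $N\mu_0$. Its even ports represent the constant $k$ in that group. The
odd ports of the type-$1$ anchor represent the constant $2$. Replace a link of
weight $w$ by $Nw$ edges between ports that represent its ends. The ports are
chosen arbitrarily, each at most once, as the load bound permits. The resulting
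graph is simple and subcubic. Putting the block of each node $v$ in phase
$\sigma(v)$ and each type-$k$ anchor in phase $k$ gives the count vector
$N(J\mathbf a+\nu(\sigma))$. This proves the first inclusion.

\emph{Rounding the blocks.} Let $c$ be any assignment, with total cost $b$
inside blocks. Obtain $c'$ by putting every block in the phase given by
Lemma~\ref{lem:block}. This removes cost $b$ and affects at most $3b/4$ link
edges, so the cost falls by at least $b/4$. The count vector moves by at most
$28b/\beta$. Hence
$\nu(c)-\nu(c')\in\cK(\theta^0,C_0)\subseteq\cK(\theta_*,2C_0)$.

\emph{Resetting the anchors.} Suppose a group has an anchor in the wrong phase,
and reset all its anchors. Since $\ell_{\theta^0}(\bb_k(i))=0$, their
contribution to $\ell_{\theta_*}$ falls by at least $\varepsilon N\mu_0$. The
links of the group gain at most $2N\Lambda$. So $\ell_{\theta_*}$ falls by at
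least $N$, while the count vector moves by at most $C'N$, where $C'$ depends
only on $q$ and $\mu_0$. After treating every group we reach a point of
$\Sigma$. Each step lies in the convex cone $\cK(\theta_*,C)$ with
$C:=\max\{2C_0,C'\}$, and so does their sum.
\end{proof}

\subsection{Gadgets and decorations}
\label{app:gadgets}

We call the values $1$ and $2$ \emph{Boolean} and read them as $+1$ and $-1$. A
\emph{gadget} is a template with integer weights and masses in which every mass
exceeds the load by at least two. A state is \emph{optimal} if it has minimum
cost. Every other state costs at least one more.

\begin{lemma}[Three gadgets]
\label{lem:gadgets}
The following gadgets exist.
\begin{enumerate}
\item[(i)] A \emph{selector} on nodes $y,o_2,\ldots,o_q$ with two optimal
states. In one, $y=+1$ and every $o_i$ has value $1$. In the other, $y=-1$ and
every $o_i$ has value $i$.
\item[(ii)] A \emph{reader}, which contains a selector and two inputs
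$\xi,\xi'$. It has four optimal states, one for each Boolean value of
$(\xi,\xi')$. In each, the selector is optimal and $y=\xi\xi'$.
\item[(iii)] A \emph{tester} on three inputs, whose optimal states are the six
Boolean triples that are not all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
A unit link between $\lambda$ and $\overline{\lambda'}$ costs
$[\lambda\neq\lambda']$. For large $K$, adding $K([v\neq1]+[v\neq2])$ forces $v$
to be Boolean in all optimal states and favors neither Boolean value. On
Boolean literals, including the constant $+1$, we have
$\pm\lambda\lambda'=2[\lambda\neq\mp\lambda']-1$. So every integer quadratic
polynomial in Boolean nodes is a cost, up to an additive constant. Masses do
not affect the cost and are chosen last.

For (i), force $y$ to be Boolean and use
$\sum_{i\geq2}(2[o_i\neq y]+2[o_i\neq1]+3[o_i\neq i])$. The unique best value of
$o_i$ is $1$ when $y=+1$ and $i$ when $y=-1$. A multiple of $[y\neq1]$ or
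$[y\neq2]$ makes the two totals equal. For (ii), add Boolean nodes
$\xi,\xi',\xi''$ and the cost $(\xi+\xi'+y-1+2\xi'')^2$. It can vanish exactly
when $\xi+\xi'+y\in\{3,-1\}$, that is, when $y=\xi\xi'$, and then $\xi''$ is
determined. For (iii), use the square of the sum of three Boolean nodes.
\end{proof}

A \emph{decoration} of weight $w$ on a selector is either a link of weight $w$
from some $o_i$ to a constant $j$, or an extra mass $w$ on some $o_i$. When the
selector switches from its optimal state with $y=+1$ to the one with $y=-1$,
the vector of the decoration changes by $wg$, where
\[
 g=\be_{ij}-\be_{1j}\qquad\text{or}\qquad g=\bb_1(i)-\bb_1(1).
\]
These vectors span $L$. Modulo those of the first kind,
$\be_{ij}\equiv\be_{1j}\equiv\be_{11}$, so the first kind spans
$L\cap\{p=0\}$. The $p$-parts of the second kind are $R(e_2-e_1)$ and
$R(13e_i-7e_1-6e_2)$ for $i\geq3$, which span the vectors with sum zero.

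Fix decorations $0,\ldots,d$ whose vectors $g_0,\ldots,g_d$ form a basis of
$L$, with decoration $0$ the link from $o_2$ to the constant $1$. Then
\begin{equation}
 g_0=\be_{12}-\be_{11},\qquad \ell_{\theta^0}(g_0)=-1,\qquad
 |\ell_{\theta^0}(g_j)|\leq1\quad(0\leq j\leq d).
 \label{eq:basis}
\end{equation}

\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:shapes}}
\label{app:universal}

We use the following theorem of \citet{kalai2002} and \citet{friedgut2002}; see
\citet[Section~2.5]{odonnell2014}. Draw $\omega,\omega',\omega''\in\{\pm1\}^M$
by choosing each triple $(\omega_k,\omega'_k,\omega''_k)$ independently and
uniformly from the six that are not all equal. There is an absolute constant
$C_F$ such that the following holds for every $M$ and every
$f:\{\pm1\}^M\to\{\pm1\}$. If $\Pr[f(\omega)=f(\omega')=f(\omega'')]\leq\zeta$,
then $f$ differs from one of the functions $\omega\mapsto\pm\omega_k$ on at most
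a $C_F\zeta$ fraction of the cube.

\subsubsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
We build a template for arbitrary rational points
$t_1,\ldots,t_M\in[0,1]^{d+1}$, with coordinates $t_{kj}$ for $0\leq j\leq d$.
Every constant below is independent of $M$ and of these points. A rational
number $\tau\in(0,1)$ is fixed in the course of the proof.

\emph{The template.} Take one \emph{table node} $v_\omega$ for each
$\omega\in\{\pm1\}^M$. To place a copy of a gadget with weight $w>0$, multiply
its masses and link weights by $w$, identify its inputs with given table nodes,
and keep its other nodes private. Masses of identified nodes are added. Place
the following copies.
\begin{itemize}
\item For each outcome $(\omega,\omega',\omega'')$ of the distribution above,
place a tester on $v_\omega,v_{\omega'},v_{\omega''}$, weighted by the
probability of the outcome.
\item For each $j\in\{0,\ldots,d\}$, let $\omega$ be uniform. Independently, let
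$s\in\{\pm1\}^M$ have independent coordinates with $\Pr[s_k=-1]=t_{kj}$. For
each outcome $(\omega,s)$, of probability $w>0$, place a reader of weight $w$
on $v_\omega,v_{\omega s}$, where $\omega s$ is the coordinatewise product. Give
its selector decoration $j$ with weight $\tau w$.
\end{itemize}
The load bound holds because gadgets have spare mass. The copies have total
weight $d+2$, so the total link weight is at most a constant $\Lambda$. In each
of the $d+2$ families, each input is uniformly distributed over the table.

\emph{Valid states.} For $k\in[M]$ and either sign, let $\sigma^{k,\pm}$ give
$v_\omega$ the value $\pm\omega_k$ and put every copy in the corresponding
optimal state. Call these states \emph{valid}. Under $\sigma^{k,\pm}$, the
testers see each of their six optimal states with weight $1/6$. A reader has
$y=s_k$, and its first input is uniform and independent of $y$. Let
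$\mathbf r_+$ and $\mathbf r_-$ be the averages of the two optimal reader
vectors with $y=+1$ and $y=-1$, respectively. The readers of family $j$
contribute $(1-t_{kj})\mathbf r_++t_{kj}\mathbf r_-$. Their decorations
contribute a fixed vector plus $\tau t_{kj}g_j$. With
$\mathbf r:=\mathbf r_--\mathbf r_+\in L$, we obtain
\begin{equation}
 \nu(\sigma^{k,\pm})=\mathbf c+\sum_{j=0}^dt_{kj}(\mathbf r+\tau g_j),
 \label{eq:valid}
\end{equation}
where the rational vector $\mathbf c$ depends only on $q$ and $\tau$.

\emph{Other states.} Let $\sigma$ be any state, and let $\zeta$ be the total
weight of the copies on which it is not optimal. Put
$f(\omega):=\sigma(v_\omega)$ when this value is Boolean, and $f(\omega):=+1$
otherwise. The testers show that at most a $\zeta$ fraction of the table is
non-Boolean, and that $\Pr[f(\omega)=f(\omega')=f(\omega'')]\leq\zeta$. Hence
some valid state $\sigma'$ differs from $\sigma$ on at most a $(C_F+1)\zeta$
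fraction of the table.

An optimal state of a copy is determined by its inputs. The copies on which
$\sigma$ and $\sigma'$ differ therefore have total weight at most $C_1\zeta$,
where $C_1:=1+(2d+5)(C_F+1)$. It follows that
$\|\nu(\sigma)-\nu(\sigma')\|\leq C_2\zeta$ for a constant $C_2$. The gadgets
cost at least $\zeta$ more under $\sigma$ than under $\sigma'$, and the
decorations recover at most $\tau C_1\zeta$. For $\tau\leq1/(2C_1)$ this gives
\begin{equation}
 \nu(\sigma)-\nu(\sigma')\in\cK(\theta^0,2C_2).
 \label{eq:sound}
\end{equation}

\emph{Compilation.} If $\mathbf r=\sum_jr_jg_j$, the vectors
$\mathbf r+\tau g_j$ have determinant $\tau^d(\tau+\sum_jr_j)$ in the basis
$(g_j)$. Fix a positive rational $\tau\leq1/(2C_1)$ for which this is nonzero.
Apply Lemma~\ref{lem:compile} with one group and $\varepsilon_0=1/(4C_2)$. The
graph has $N\mathfrak n$ vertices, where the constant $\mathfrak n$ is the sum
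of the $p$-coordinates of $\mathbf a+\mathbf c$. Consider the parallelepiped
\[
 \Pi:=\Bigl\{\mathfrak n^{-1}\Bigl(\mathbf a+\mathbf c
 +\sum_{j=0}^d\lambda_j(\mathbf r+\tau g_j)\Bigr):\lambda\in[0,1]^{d+1}\Bigr\}.
\]
It is full-dimensional in a translate of $L$, and its rational points have
rational $\lambda$. By \eqref{eq:cone}, \eqref{eq:valid}, and \eqref{eq:sound},
every nonempty finite set $A'$ of rational points of $\Pi$ has a subcubic graph
$G$ with
\[
 A'\subseteq\cS_q(G)\subseteq A'+\cK(\theta_*,C_3),
\]
where $\theta_*$ and $C_3$ depend only on $q$.

\emph{Coordinates.} Let $z_*$ be the center of $\Pi$. Put $\mathbf w:=-g_0$, so
that $\ell_{\theta_*}(\mathbf w)>0$. Let $T_0$ be a rational isomorphism from
$\R^d$ onto $L\cap\ker\ell_{\theta_*}$. For some $c>0$, the distance from $T_0u$
to the line $\R\mathbf w$ is at least $c\|u\|_1$. If
$T_0u+h\kappa\mathbf w\in\cK(\theta_*,C_3)$, then
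$c\|u\|_1\leq C_3h\kappa\ell_{\theta_*}(\mathbf w)$. For small rational
$\kappa>0$, this implies $(u,h)\in\Gamma$. Let $T$ be a positive rational
multiple of $(u,h)\mapsto T_0u+h\kappa\mathbf w$, small enough that
$z_*+T[-1,1]^{d+1}\subseteq\Pi$. Taking $A'=z_*+TA$ proves \eqref{eq:universal}.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:limits}}

\begin{proof}
For a nonempty compact $A\subseteq[-1,1]^{d+1}$, choose finite rational subsets
$A_n$ of the cube that converge to $A$. The sets $\cS_q(G_{A_n})$ are uniformly
bounded, so a subsequence converges to some $S$. Since $A+\Gamma$ is closed,
\eqref{eq:universal} holds with $S$ in the middle. Equation~\eqref{eq:profile}
passes to the limit uniformly in $x$.

For (i), let $A$ be the part of the cube where $h\geq f(u)$. The Lipschitz
condition gives $(A+\Gamma)\cap[-1,1]^{d+1}=A$. For (ii), let $A$ consist of the
points of the cube with $h+\langle x,u\rangle\geq f(x)$ for all $x$. A
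supporting affine function of $f$ at an interior point has $\|u\|_1\leq1/2$ and
$|h|\leq1$, so it belongs to $A$. The minimum in \eqref{eq:profile} thus equals
$f$ in the interior, and everywhere by continuity.
\end{proof}

\subsection{Proofs for Section~\ref{sec:entropy}}
\label{app:entropy}

Let $\Delta_q$ be the probability simplex. A fractional assignment
$X\in\Delta_q^{V(G)}$ has quotient
\[
 z(X):=\frac1n\Bigl(\sum_vX_v,\ \sum_{vv'\in E(G)}
 (X_vX_{v'}^\top+X_{v'}X_v^\top)\Bigr).
\]
Let $\widetilde\cS(G)\supseteq\cS_q(G)$ be the set of these quotients. Unlike
the convex hull, this relaxation is close to $\cS_q(G)$ on every large graph.

\begin{lemma}[Rounding fractional assignments]
\label{lem:round}
Every $n$-vertex graph satisfies $\dH(\cS_q(G),\widetilde\cS(G))=O(1/n)$.
\end{lemma}

\begin{proof}
We use the Shapley--Folkman lemma \citep{starr1969}: a point of
$\sum_v\operatorname{conv}A_v\subset\R^k$ is a sum of points of the sets
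$\operatorname{conv}A_v$, all but at most $k$ of which lie in $A_v$.
Partition $V(G)$ into $D+1$ independent sets and treat them in turn. With the
other vertices fixed, $z(X)$ is a constant plus a sum of linear images of the
vectors $X_v$ in the current class. Each image has norm at most $(1+2D)/n$. So
all but $q+q^2$ of these vectors can be made vertices of $\Delta_q$ without
changing $z(X)$. Rounding the rest arbitrarily costs $O(1/n)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:entropy}}

\begin{proof}
Let $m\geq2$ be an integer and put $U:=\{1/m,2/m,\ldots,1\}^d$.

\emph{Lower bound for sets.} For each nonempty $Y\subseteq U$, apply
Theorem~\ref{thm:universal} to $Y\times\{0\}$. Suppose $u\in Y\setminus Y'$. A
point of $(Y'\times\{0\})+\Gamma$ has the form $(u'+v,h)$ with $u'\in Y'$ and
$h\geq\|v\|_1$. Its $\ell^1$ distance from $(u,0)$ is at least
$\|u-u'-v\|_1+\|v\|_1\geq1/m$. We obtain $2^{m^d}-1$ quotient sets at pairwise
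distance $\Omega(1/m)$.

\emph{Lower bound for hulls.} Put $\phi(u):=\|u\|_2^2/(2d)$ and
$\delta:=1/(2dm^2)$. For $Y\subseteq U$, let $H_Y$ be the graph that
Theorem~\ref{thm:universal} gives for $\{(u,\phi(u)-\delta[u\in Y]):u\in U\}$.
At $x=-u/d$, the term of $u'$ in \eqref{eq:profile} is
$\phi(u'-u)-\phi(u)-\delta[u'\in Y]$. This is at least $-\phi(u)$ when
$u'\neq u$, so the minimum is attained at $u'=u$. Thus
\begin{equation}
 \gamma_{\theta_{-u/d}}(H_Y)=c_u-\delta\,[u\in Y]\qquad(u\in U),
 \label{eq:shatter}
\end{equation}
with $c_u$ independent of $Y$. We obtain $2^{m^d}$ hulls at pairwise distance
$\Omega(1/m^2)$.

\emph{Upper bound for hulls.} Subtract from $\cC_q(G)$ the quotient of the
assignment that is constantly $1$. This vector depends only on the average
degree, so $O(\log(1/\rho))$ bits specify it accurately enough. What remains is
a convex subset of a fixed ball in $L$. By \citet{bronshtein1976}, the compact
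convex subsets of a fixed ball in $\R^{d+1}$ have log covering number
$O(\rho^{-d/2})$ in Hausdorff distance. Requiring the centers to come from
graphs changes $\rho$ by a factor of at most two.

Along growing hyperfinite sequences, $\dH(\cS_q(G_n),\cC_q(G_n))\to0$
\citep[Theorem~5]{le2026}. Hyperfinite limits therefore lie in the closure of
the family of hulls. They also include each $\cC_q(G)$, as the limit along
disjoint copies of $G$. This proves the last assertion of the theorem.

\emph{Upper bound for sets.} We give each graph one of $\exp(O(m^d))$ codes, so
that graphs with the same code have quotient sets at distance $O(1/m)$. There
are $\exp(O(m\log m))$ graphs of order at most $m$. Since $d\geq2$, each can
have its own code. For larger graphs it suffices to encode $\widetilde\cS(G)$,
by Lemma~\ref{lem:round}. All edgeless graphs have the same set
$\widetilde\cS(G)$, so assume that the average degree $\bar D$ is positive.

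For $(p,W)\in\widetilde\cS(G)$, put $\pi:=W\one/\bar D\in\Delta_q$ and
$Q:=W/\bar D-\pi\pi^\top$. If $(v,v')$ is a uniform oriented edge, then
$\pi=\E X_v$ and $Q=\E(X_v-\pi)(X_{v'}-\pi)^\top$. For $\lambda\in[0,1]$ and
$\xi\in\Delta_q$, replacing every $X_v$ by $\lambda X_v+(1-\lambda)\xi$ shows
that $\widetilde\cS(G)$ is closed under
\begin{equation}
 (\pi,\ p-\pi,\ Q)\longmapsto
 \bigl(\lambda\pi+(1-\lambda)\xi,\ \lambda(p-\pi),\ \lambda^2Q\bigr).
 \label{eq:recolor}
\end{equation}

Let $\mathsf Z$ be the set of tuples $\omega=(i,\pi^0,y,Q^0)$ in which
$i\in\{1,2\}$, $\pi^0\in\Delta_q$ has $\pi_i^0=0$, $y\in\R^q$ has sum zero,
$Q^0$ is symmetric with zero row sums, and $\max\{\|y\|_1,\|Q^0\|_1\}=8$. It is
a finite union of polytopes of dimension
\[
 (q-2)+\Bigl(q-1+\binom q2-1\Bigr)=d-1 .
\]
For $(s,t)\in[0,1]^2$, define $\Phi_{\bar D}(\omega,s,t)=(p,W)$ by
\[
 \pi=(1-s)e_i+s\pi^0,\qquad p=\pi+sty,\qquad
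 W=\bar D(\pi\pi^\top+s^2t^2Q^0).
\]
This map is Lipschitz in all its arguments, including $\bar D\in[0,D]$. It has
two further properties.

First, its image contains $\widetilde\cS(G)$. Given a point of that set, choose
$i\in\{1,2\}$ with $\pi_i\leq1/2$ and put $s:=1-\pi_i\geq1/2$. This determines
$\pi^0$. We have $\|p-\pi\|_1/s\leq4$ and $\|Q\|_1/s^2\leq8$. Unless both
vanish, some $t\in(0,1]$ makes $y=(p-\pi)/(st)$ and $Q^0=Q/(st)^2$ satisfy the
normalization. If both vanish, take $t=0$.

Second, for fixed $\omega$, the set of $(s,t)$ with
$\Phi_{\bar D}(\omega,s,t)\in\widetilde\cS(G)$ is closed under decreasing either
coordinate. Indeed, \eqref{eq:recolor} sends $(s,t)$ to $(\lambda s,t)$ when
$\xi=e_i$, and to $(s,\lambda t)$ when $\xi=\pi$.

Partition $\mathsf Z$ into $O(m^{d-1})$ cells of diameter at most $1/m$. For
each cell, record the points $(s,t)\in\{0,1/m,\ldots,1\}^2$ such that
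$\Phi_{\bar D}(\omega,s,t)\in\widetilde\cS(G)$ for some $\omega$ in the cell.
This record is a down-set of the grid, so it has at most
$\binom{2m+2}{m+1}\leq4^{m+1}$ possible values. The code of $G$ consists of
these records and $\lfloor m\bar D\rfloor$. There are $\exp(O(m^d))$ codes.

Suppose $G'$ has average degree $\bar D'$ and the same code as $G$. Let
$\Phi_{\bar D}(\omega,s,t)\in\widetilde\cS(G)$, and round $(s,t)$ down to a grid
point $(s',t')$. This point is recorded for the cell of $\omega$. Hence
$\Phi_{\bar D'}(\omega',s',t')\in\widetilde\cS(G')$ for some $\omega'$ in that
cell, and the two quotients are at distance $O(1/m)$. By symmetry,
$\dH(\widetilde\cS(G),\widetilde\cS(G'))=O(1/m)$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:learning}}

\begin{proof}
This is the standard passage from entropy to rates. An estimator that returns a
member of $\mathcal F$ consistent with the sample shows that
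$\mathrm{Risk}_m\leq\mathrm{Gap}_m$. Rounding function values on a $\rho$-cover
gives a uniform $3\rho$-net of $\mathcal F$ of size at most
$(1+1/\rho)^{\mathsf N_{\cS}(\rho)}$. Hoeffding's inequality then yields
\[
 \mathrm{Gap}_m\leq6\rho+O\Bigl(\sqrt{\mathsf N_{\cS}(\rho)\log(2/\rho)/m}\Bigr).
\]
Take $\rho=C(\log m)^{-1/d}$, with $C$ so large that
$\mathsf N_{\cS}(\rho)\leq\sqrt m$.

For the lower bound, Theorem~\ref{thm:entropy} gives $2m$ graphs whose quotient
sets are pairwise at distance at least $\rho=c(\log m)^{-1/d}\leq1$. Let $\mu$
be uniform on them, with independent uniform labels in $\{0,\rho\}$. Each
labeling is $1$-Lipschitz and so extends to a member of $\mathcal F$. At least
half the graphs are unseen, and on each of these any estimator has expected
error at least $\rho/2$. Hence $\mathrm{Risk}_m\geq\rho/4$. The proof for hulls
is the same with $d/2$ in place of $d$.
\end{proof}

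\subsection{Proofs for Section~\ref{sec:probes}}

\subsubsection{Proof of Theorem~\ref{thm:bank}}
\label{app:bank}

To \emph{move an edge} means to delete one edge and insert another on the same
vertex set. For a probe with any number of states and $\|\theta\|_*\leq1$, a
move changes $\mathsf E_\theta$ by at most $2\|B\|_{\max}\leq4$. The next lemma
attains this rate on both sides of a phase transition.

\begin{lemma}[Two-phase chains]
\label{lem:chain}
There are an integer $n_0$, a nonempty open set $\mathcal O\subset(-2,2)^d$, and
$q$-state probes $\vartheta_x$, $x\in\mathcal O$, with $\|\vartheta_x\|_*=1$,
such that the following holds. For every $m\geq1$ there are subcubic graphs
$P_m(k_0,\ldots,k_d)$, indexed by integers $|k_j|\leq m$, of order $n_0m$ and
pathwidth less than $n_0$, such that
\begin{equation}
 \mathsf E_{\vartheta_x}(P_m(k_0,\ldots,k_d))
 =\alpha_m(x)-4\Bigl|k_0+\sum_{j=1}^dk_jx_j\Bigr|,
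 \label{eq:chain}
\end{equation}
where $\alpha_m(x)$ does not depend on the indices. Moreover, replacing $k_0$
by $-m$ amounts to moving $m+k_0$ edges, and replacing it by $m$ amounts to
moving $m-k_0$ edges.
\end{lemma}

\begin{proof}
Put $K_1:=8(d+1)+1$ and $K_2:=2K_1+d+2$.

\emph{The template.} Take $2m$ cells. Cell $i$ consists of two selectors, with
Boolean nodes $y_i$ and $y_i'$, and a unit link between $y_i$ and $y'_i$. All
its weights and masses are then multiplied by $K_2$. A cell has two optimal
states, in which $y_i=-y_i'=\pm1$. We call them modes $+$ and $-$. They have
the same vector, because they differ by exchanging the selectors. Join $y_i$ to
$\overline{y_{i+1}}$ by a link of weight $K_1$. Its vector is $K_1\be_{12}$ when
the two modes agree, and $K_1\be_{11}$ or $K_1\be_{22}$ when they differ.

Each cell receives each decoration $j$ once, with weight one. Put
$f_j:=(m+k_j)/(2m)$. In cell $i$, the decoration goes on the first selector if
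$\lfloor if_j\rfloor>\lfloor(i-1)f_j\rfloor$, and on the second otherwise. It is
thus on the first selector in $m+k_j$ cells. In any interval $I$ of cells, the
number of such placements differs from $f_j|I|$ by less than one. The load
bound holds because each node had spare mass at least $K_2$ within its cell.

\emph{Ground states.} Let $\|\theta-\theta^0\|_*\leq2\varepsilon_0$, where
$\varepsilon_0<1/4$ is a small constant independent of $m$. Resetting a
nonoptimal cell to mode $+$ lowers the cost by at least $K_2-2K_1-(d+1)=1$ and
moves the vector by $O(1)$. For small $\varepsilon_0$ it therefore lowers
$\ell_\theta$. So in a minimizing state every cell is in one of its modes.

By \eqref{eq:basis}, we may also assume that $|\ell_\theta(g_j)|\leq2$ and
$|\ell_\theta(g_j)/\ell_\theta(g_0)|<2$ for all $j$, and that
$\min\{B_{11},B_{22}\}-B_{12}\geq1/2$. Put
$\Delta:=\sum_{j=0}^dk_j\ell_\theta(g_j)$. Switching an interval $I$ from mode
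$-$ to mode $+$ lowers the energy of its decorations by $|I|\Delta/m$, up to an
error of at most $4(d+1)$. Suppose both modes occur. If $\Delta\geq0$, switch a
maximal run of mode $-$, and otherwise switch a maximal run of mode $+$. At
least one link between cells is repaired and none is broken. The energy falls
by at least $K_1/2-4(d+1)>0$.

Hence all cells of a minimizing state have the same mode. The two such states
have vectors $\mathbf z_m\mp\sum_jk_jg_j$, where $\mathbf z_m$ does not depend
on the indices.

\emph{The graph.} Apply Lemma~\ref{lem:compile} with this $\varepsilon_0$, with
$N=1$, and with one group per cell. A cell together with its anchors has a
fixed number $n_0/2$ of vertices. Edges leave it only for adjacent cells, so
pairs of consecutive cells form a path decomposition with bags of size $n_0$.
For fixed $k_1,\ldots,k_d$, reserve three even ports per cell for decoration
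$0$: one in the type-$1$ anchor and one in each block of a node $o_2$. Choose
all other ports independently of $k_0$. Transferring decoration $0$ between the
selectors of a cell is then one move, which proves the claim about moves.

By \eqref{eq:cone}, every $\theta$ in a fixed neighborhood of $\theta_*$ is
nonnegative on the cone of Lemma~\ref{lem:compile}. For these probes,
\begin{equation}
 \mathsf E_\theta(P_m(k_0,\ldots,k_d))
 =\ell_\theta(2m\mathbf a+\mathbf z_m)-\Bigl|\sum_{j=0}^dk_j\ell_\theta(g_j)\Bigr|.
 \label{eq:chain-general}
\end{equation}

\emph{Normalization.} Identity \eqref{eq:chain-general} and the ratios
$\ell_\theta(g_j)/\ell_\theta(g_0)$ are preserved when $\theta$ is multiplied by
a positive number or a constant is added to all entries of $B$. Multiply
$\theta_*$ by $4/B_{11}$ and subtract $2$ from all matrix entries. By
Lemma~\ref{lem:compile}(i), the resulting probe $\theta_\circ$ has $B_{11}=2$
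and $B_{12}=-2$. Its other matrix entries lie in $(-2,2)$, and
$\|a\|_\infty<1$.

All probes near $\theta_\circ$ in the affine space $\{B_{11}=2,\ B_{12}=-2\}$
thus have norm one, satisfy \eqref{eq:chain-general}, and have
$\ell_\theta(g_0)=-4$. Every functional on $L$ with value $-4$ at $g_0$ comes
from a probe in this affine space. The affine map
$\theta\mapsto(-\ell_\theta(g_j)/4)_{j=1}^d$ from that space to $\R^d$ is
therefore onto, and hence open. Let $\mathcal O$ be the image of a small open
neighborhood of $\theta_\circ$, and let $\vartheta_x$ be a preimage of $x$ in
that neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bank}]
\emph{Lower bound.} For $j\in[d]$ and $|k|\leq2m$, let $F_{j,k}$ be the chain
$P_{2m}$ whose index $0$ equals $k$, whose index $j$ equals $-m$, and whose
other indices vanish. For $\bk\in\mathbb Z^d\cap m\mathcal O$, put
\[
 G_{\bk}:=\bigsqcup_{j=1}^d(F_{j,k_j}\sqcup F_{j,k_j}),\qquad
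 G':=\bigsqcup_{j=1}^d(F_{j,-2m}\sqcup F_{j,2m}),
\]
and $\Delta_\theta(\bk):=\mathsf E_\theta(G_{\bk})-\mathsf E_\theta(G')$. These
graphs are subcubic, have pathwidth less than $n_0$, and have order $n=4dn_0m$.
Take the largest $m$ with $n\rho<4$, so that $m=\Theta(1/\rho)$.

By \eqref{eq:chain}, the probe $\theta=\vartheta_{\bk/m}$ gives
$\Delta_\theta(\bk)=16dm$. So if $\mathcal N$ is $\rho$-certifying, each $\bk$
has a probe $\theta\in\mathcal N$ and a sign $s$ with
\begin{equation}
 s\,\Delta_\theta(\bk)\geq16dm-n\rho>16dm-4 .
 \label{eq:witness}
\end{equation}

Now let $\theta$ be any probe of norm at most one, with any number of states,
and put $\varphi(k):=\mathsf E_\theta(F_{j,k})$. For $k\leq k'$, counting moves
gives
\[
 |\varphi(k)-\varphi(-2m)|+|\varphi(k')-\varphi(2m)|
 \leq4(2m+k)+4(2m-k')=16m-4|k-k'| .
\]
Apply this to the smaller and the larger of $k_j,k'_j$, multiply by two, and
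sum over $j$. We obtain
\[
 |\Delta_\theta(\bk)+\Delta_\theta(\bk')|\leq32dm-8\|\bk-\bk'\|_1 .
\]
Thus no pair $(\theta,s)$ satisfies \eqref{eq:witness} for two distinct
vectors. It follows that
$2|\mathcal N|\geq|\mathbb Z^d\cap m\mathcal O|=\Omega(\rho^{-d})$.

\emph{Upper bound.} The unit ball of probes is a box of dimension $d+3$. Fix
$G,G'$ and put $\Delta(\theta):=\gamma_\theta(G)-\gamma_\theta(G')$. We claim
that $|\Delta|$ attains its maximum over the box on a face of dimension $d$.

Let $V_0$ be the plane spanned by $(\one,0)$ and $(0,\one\one^\top)$. Each probe
in $V_0$ is constant on each quotient set. Hence $\Delta$ is linear on $V_0$,
and for $\theta\notin V_0$ it is linear on the half-space
$\R_{\geq0}\theta+V_0$. These half-spaces cover the box, and each meets it in a
polytope, on which $|\Delta|$ is maximized at a vertex. A vertex in $V_0$ has
the form $(\pm\one,\pm2\one\one^\top)$ and is a vertex of the box. At any other
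vertex, three linearly independent constraints of the box are tight, so three
distinct coordinates are extreme. This proves the claim.

Since $\Delta$ is $2(1+D)$-Lipschitz, a $\rho/(2+2D)$-net of the union of the
$d$-dimensional faces is $\rho$-certifying. Such a net needs only
$O(\rho^{-d})$ points.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

The lower bound uses the known fact that independent bits are far in $L^1$ from
low-dimensional spaces \citep[see][]{malykhin2024}. We include a proof of the
form we need. Expectations are over a uniform subset $Y$ of a finite set $U$.

\begin{lemma}
\label{lem:bits}
Let $\cV$ be a space of real functions of $Y\subseteq U$ that has a rational
basis, contains the constants, and has dimension at most $|U|/20$. Then there
are $u\in U$ and a rational function $\psi$, orthogonal to $\cV$, with
$|\psi|\leq1$ and $\E\,\psi(Y)[u\in Y]\geq1/80$.
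\end{lemma}

\begin{proof}
For each $u$, maximizing this expectation is a rational linear program. Its
dual value is $\min_{v\in\cV}\E|[u\in Y]-v(Y)|$. Suppose every such value is
less than $1/80$, with minimizers $v_u$, and put $Z(Y):=\{u:v_u(Y)>1/2\}$. Then
$\E|Y\triangle Z(Y)|<|U|/40$, so at least half of all sets $Y$ have
$|Y\triangle Z(Y)|\leq|U|/20$.

The vectors $(v_u(Y)-1/2)_{u\in U}$ lie in a space of dimension at most
$\dim\cV$. The family of sets $Z(Y)$ therefore has VC dimension at most
$|U|/20$. The Sauer--Shelah lemma and the entropy bound for binomial sums give
\[
 2^{|U|-1}\leq\Bigl(\sum_{i\leq|U|/20}\binom{|U|}i\Bigr)^2\leq2^{0.58|U|}.
\]
This is false, because $|U|\geq20\dim\cV\geq20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Lower bound.} Take $U$, $\delta=1/(2dm^2)$, and the graphs $H_Y$ from
\eqref{eq:shatter}. After replacing each by disjoint copies of itself, we may
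assume that they have a common order. For every probe $\theta$, choose a
minimizer $z_Y(\theta)\in\cS_q(H_Y)$.

Suppose a scheme of accuracy $\rho$ uses at most $P$ probes, where
$1+P(q+q^2)\leq m^d/20$. To a list of at most $P$ probes, associate the space
$\cV$ spanned by the constants and by all coordinates of the maps
$Y\mapsto z_Y(\theta)$ for $\theta$ in the list. Quotient sets are finite and
rational, so only finitely many spaces arise, and Lemma~\ref{lem:bits} applies
to each. Fix one pair $(u,\psi)$ per space, and let $k$ be a common denominator
of all these functions $\psi$.

Run the scheme on the graph $G$ that consists of $k$ copies of every $H_Y$. Let
$(u,\psi)$ belong to the list of probes it uses, and let $G'$ consist of
$k(1+\psi(Y))$ copies of every $H_Y$. Since $\E\psi=0$, the graphs have the same
order. For each probe in the list,
\[
 \gamma_\theta(G')-\gamma_\theta(G)=\ell_\theta\bigl(\E\,\psi(Y)z_Y(\theta)\bigr)=0 .
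\]
The scheme therefore makes the same queries and gives the same output on both
graphs, so $\eta_q(G,G')\leq2\rho$. By \eqref{eq:shatter}, however, their
energies at $\theta_{-u/d}$ differ by at least $\delta/80$. This is a
contradiction when $m=\lfloor c\rho^{-1/2}\rfloor$ and $c$ is small. Hence
$P=\Omega(\rho^{-d/2})$.

\emph{Upper bound.} The probe $(0,\one\one^\top)$ reveals the average degree,
and hence the quotient of the assignment that is constantly $1$. Translate by
that point and rescale by a constant. The hull becomes a polytope $K\ni0$ in
$\frac12\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of
$L\cong\R^{d+1}$. We write $|\cdot|$ for the Euclidean norm.

Because the order is known, the vertices of $K$ lie in a known finite set. For
any direction $u$, we can then find a maximizer of $\langle u,\cdot\rangle$ on
$K$ with $d+1$ probes. To do so, take the hyperplanes orthogonal to differences
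of candidate vertices, and choose an open chamber whose closure contains $u$.
One vertex of $K$ is optimal on this whole closure. The optimal values on a
basis inside the chamber determine it.

Maintain convex sets $I\subseteq K\subseteq O$, starting from $\{0\}$ and
$\frac12\mathbb B$. At step $j$, let $y_j\in O$ be farthest from $I$, and let
$w_j\in I$ be its nearest point. Write $y_j=w_j+s_ju_j$ with $s_j\geq0$ and
$|u_j|=1$. Stop and output $I$ if $s_j\leq c\rho$, where $c$ accounts for the
change of norm and scale. Otherwise find a maximizer $z_j\in K$ for $u_j$.
Replace $I$ by $\operatorname{conv}(I\cup\{z_j\})$, and intersect $O$ with
$\{\langle u_j,\cdot\rangle\leq\langle u_j,z_j\rangle\}$.

We count the steps with $s_j\in(\epsilon,2\epsilon]$, for
$\epsilon\in\{\frac12,\frac14,\ldots\}$, by packing points on the boundary of
$K+\mathbb B$ as in \citet{dudley1974}. For $i<j$, both $z_i$ and $w_i$ belong
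to $I$ at step $j$. The projection property gives
\begin{equation}
 \langle u_j,w_j-z_i\rangle\geq0,\qquad\langle u_j,w_j-w_i\rangle\geq0 .
 \label{eq:projection}
\end{equation}
Call step $j$ \emph{inner} if $\langle u_j,z_j-w_j\rangle>\epsilon/2$, and
\emph{outer} otherwise.

For inner steps $i<j$, \eqref{eq:projection} and the optimality of $z_i$ give
$\langle u_j-u_i,z_j-z_i\rangle>\epsilon/2$. The points $z_j+u_j$ are thus
pairwise at distance at least $\sqrt{2\epsilon}$, and they lie on
$\partial(K+\mathbb B)$.

For outer steps $i<j$, we have
$\langle u_i,y_j\rangle\leq\langle u_i,z_i\rangle\leq\langle u_i,w_i\rangle+\epsilon/2$.
With \eqref{eq:projection}, this gives
\[
 \langle u_i-u_j,w_i-w_j\rangle\geq s_j\langle u_i,u_j\rangle-\epsilon/2
 \geq\epsilon/2-\epsilon|u_i-u_j|^2 .
\]
Hence
$|(w_i+u_i)-(w_j+u_j)|^2\geq\epsilon+(1-2\epsilon)|u_i-u_j|^2\geq\epsilon$.
Each point $w_j+u_j$ lies in $K+\mathbb B$ and reaches its boundary after moving
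at most $\epsilon/2$ in direction $u_j$. These boundary points are pairwise at
distance at least $\sqrt\epsilon-\epsilon\geq\sqrt\epsilon/4$.

Nearest-point projection maps the sphere of radius two onto
$\partial(K+\mathbb B)$ and is $1$-Lipschitz. Each kind of step therefore occurs
$O(\epsilon^{-d/2})$ times. Summing over dyadic $\epsilon\geq c\rho/2$ gives
$O(\rho^{-d/2})$ steps, and hence $O(\rho^{-d/2})$ probes.
\end{proof}

\end{document}
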